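# Lifetime and cause of ruin of an optimally managed insurer under self-exciting claims and small discount rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an insurer whose claims follow a subcritical Hawkes process with exponential kernel, and whose shareholders optimally pay dividends, inject capital or accept bankruptcy. We determine how long the firm lives, and what ruins it, as the discount rate $\rho$ tends to zero. We assume the net profit condition and that the claim-size tail has an exponential decay rate in $(0,\infty]$.

The logarithm of the mean lifetime is asymptotic to an explicit multiple of $1/\rho$. Under stationary optimal strategies the lifetime is asymptotically exponential. The cause of ruin changes at a critical branching ratio. Below it, the firm is ruined by one claim of order $1/\rho$. Above it, the firm is ruined by an avalanche of claims, during which the shareholders spend more than the value of the firm on a rescue that fails. For exponential claims the critical ratio is $0.534\ldots$, independently of the other parameters, and we also treat the critical case.

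**Keywords:** Optimal dividend, Capital injection, Hawkes processes, Ruin time, Phase transition.

## 1 Introduction

An insurer that can raise capital survives until its shareholders decide that a deficit is no longer worth covering. The time and circumstances of its ruin therefore depend on the solution of a control problem of the kind introduced by de Finetti [7].

For Poisson arrivals, Kulenko and Schmidli [12] treat compulsory injections. Gajek and Kuciński [8] and Avram, Goreac, Li and Wu [5] allow bankruptcy, and find that deficits are covered up to a constant threshold. The lifetime of a dividend-paying firm has been studied by Irbäck [10] for high barriers, and by Avanzi, Wong and Zhu [4] in a reduced-form liquidation model.

For Hawkes arrivals, Stabile and Torrisi [18] and Palmowski, Pojer and Thonhauser [14] obtain ruin asymptotics for the uncontrolled surplus. Gao and Zhu [9] prove large deviations for a large initial intensity, and Kanazawa and Sornette [11] describe the tail of the stationary intensity near criticality. Dividend problems with a second state variable are studied by Reppen, Rochet and Soner [16] and by Albrecher, Azcue and Muler [1]. Li and Wang [13] consider optimal exit under self-exciting shocks over a finite horizon.

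The closest work is that of Aubert, Chevalier and Ly Vath [3], whose model we use. They show that a deficit is covered when it is smaller than $v(0,y)/\delta$. Here $v$ is the value function, $y$ the current intensity and $\delta$ the unit cost of capital. In their simulations every optimally controlled path ends in ruin. We ask **how long the optimally managed firm lives, and what ruins it**. We know of no earlier answer.

We answer as $\rho\to0$, for a subcritical process satisfying the net profit condition. Let $m>0$ be the mean profit rate, $\mu$ the mean claim size, and $\beta\in(0,\infty]$ the exponential decay rate of the claim tail, which we assume to exist. Write the branching ratio as $n=s/(e^s-1)$ with $s>0$. The ruin time $T$ of any optimal strategy satisfies
$$
\rho\log\mathbb E[T]\longrightarrow\frac m\delta\min(\beta,\gamma),\qquad \gamma=\frac{e^s-1-s}{\mu}.
$$
The two terms in the minimum correspond to different causes of ruin.

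- If $\beta<\gamma$, one claim of size about $m/(\delta\rho)$ ruins the firm.
- If $\beta>\gamma$, the intensity climbs to order $1/\rho$ in a time of order $\log(1/\rho)$, and the fatal claim is of order one. The capital injected during the climb costs about $\chi$ times the value of the firm, with $\chi>1$ explicit. Here we find $\mathbb E[T]$ up to bounded factors, in terms of that value.
- If $\beta=\gamma$ and claims are exponential, the sign of a second explicit exponent decides between a single claim and a random mixture of the two causes.

The main analytical step is an expansion of the injection threshold whose error is bounded uniformly in $\rho$ and in the intensity. No description of the optimal dividend region is needed. Our upper bound compares the firm with an abandonment option, an idea used in [16]. We also use the exponential change of measure for Markov processes [15] and the loss-of-memory argument from metastability [6].

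Section 2 sets out the model. Section 3 analyses optimal strategies and the injection threshold. Section 4 estimates the lifetime, and Section 5 identifies the cause of ruin.

## 2 Modelling the portfolio and its ruin

### 2.1 Claim dynamics

Claims arrive at the jump times $\tau_j$ of a counting process $N$ with intensity $\lambda_{t-}$, where
$$
d\lambda_t=a(b-\lambda_t)\,dt+\eta\,dN_t,\qquad \lambda_0=y\ge b,\qquad a,b,\eta>0 .
$$
Their sizes $Y_j$ are independent copies of a positive variable $Y$ with a density and mean $\mu$, and are independent of $N$. We put $S_t=\sum_{j\le N_t}Y_j$ and use the completed natural filtration $(\mathcal F_t)$ of $S$. Premiums are received at rate $c$. The following assumption is in force throughout.

**Assumption 2.1 (Net profit and light tails).** The branching ratio $n=\eta/a$ is less than one, and $m=c-\mu\lambda_\infty>0$, where $\lambda_\infty=b/(1-n)$. The limit $\beta=\lim_{z\to\infty}-z^{-1}\log\mathbb P(Y>z)$ exists in $(0,\infty]$.

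### 2.2 Controlled surplus and objective function

A strategy consists of cumulative dividends $Z$ and cumulative injections $K$. Both are adapted, non-decreasing, right-continuous and zero at time $0-$. The surplus and the ruin time are
$$
X_t=x+ct-S_t-Z_t+K_t,\qquad T=\inf\{t\ge0:X_t<0\}.
$$
Dividends may not create a deficit, and no payment is made at or after $T$. Thus, for $x\ge0$, ruin occurs when a claim leaves a deficit that is not covered at once. We denote the size of this fatal claim by $Y^\dagger$. For $\rho>0$ and $\delta>1$, the value function is
$$
v(x,y)=\sup_{(Z,K)}\mathbb E\int_{[0,T)}e^{-\rho t}(dZ_t-\delta\,dK_t).
$$
This is the problem of [3], with $K$ replaced by its right-continuous version.

**Proposition 2.2 (Known properties; [3, Propositions 3.1–3.5 and 3.7]).** For every stopping time $\tau$, the dynamic programming principle holds:
$$
v(x,y)=\sup_{(Z,K)}\mathbb E\Big[\int_{[0,\tau\wedge T]}e^{-\rho t}(dZ_t-\delta\,dK_t)+e^{-\rho\tau}v(X_\tau,\lambda_\tau)\mathbf 1_{\{\tau<T\}}\Big].
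$$
The function $v$ is non-increasing in $y$, and $x^+\le v(x,y)\le x^++c/\rho$. Moreover,
$$
x'-x\le v(x',y)-v(x,y)\le\delta(x'-x)\quad(0\le x\le x'),\qquad v(x,y)=(v(0,y)+\delta x)^+\quad(x<0).
$$

It follows that the continuation of an optimal strategy after a stopping time $\tau<T$ is almost surely optimal for $(X_\tau,\lambda_\tau)$. We call $\kappa(y)=v(0,y)/\delta$ the *injection threshold*. In the notation of [3] it is $-\kappa^\star(y)$.

### 2.3 Constants and conventions

We set
$$
k=a-\eta,\qquad g=\frac\mu k,\qquad \omega=\Big(1-\frac1\delta\Big)\frac mk,\qquad L=\frac m{\delta\rho},\qquad \Lambda=\log\frac1\rho .
$$
The constant $g$ is the expected amount of future claims caused by one extra unit of intensity.

The convex function $\psi(\phi)=e^{\eta\phi}-1-a\phi$ has a unique positive zero $\theta$ and is negative on $(0,\theta)$. We set
$$
\gamma=\frac\theta g,\qquad k^*=\psi'(\theta)=\eta e^{\eta\theta}-a>0,\qquad \nu=\frac{ab\theta}{k^*},\qquad \chi=\frac{ke^{\eta\theta}}{k^*}.
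$$
In terms of $s=\eta\theta$,
$$
n=\frac s{e^s-1},\qquad \gamma\mu=e^s-1-s,\qquad \chi=\frac{e^s-1-s}{e^{-s}-1+s}>1. \tag{2.1}
$$

From now on $\rho$ is small, and limits are taken as $\rho\to0$ with the other parameters fixed. Constants denoted by $C$, or implied by $O(\cdot)$ and $\asymp$, depend neither on $\rho$ nor on the choice of optimal strategy. Here $f\asymp f'$ means $f'/C\le f\le Cf'$.

## 3 Theoretical analysis

### 3.1 Optimal strategies

We call a strategy *stationary* if, for $j\ge1$, its schedule of dividends on $[\tau_j,\tau_{j+1})$ is a fixed Borel function of $((X_{\tau_j-}-Y_j)^+,\lambda_{\tau_j})$. The next result uses the standard reduction to claim times [17]. Part i) is the injection rule of [3], in the form we need.

**Proposition 3.1 (Optimal strategies).** Let $x\ge0$.

i) Every optimal strategy injects capital only at claim times, and only to bring the surplus back to zero. It covers a deficit at $\tau_j$ if the deficit is below $\kappa(\lambda_{\tau_j})$, and accepts ruin if it is above.

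ii) A stationary optimal strategy exists.

*Proof.* Between claims, an adapted process is determined by the past. Dynamic programming at the first claim, before the shareholders react to it, therefore gives
$$
v(x,y)=\sup_{(\bar Z,\bar K)}\mathbb E\Big[\int_{[0,\tau_1)}e^{-\rho t}(d\bar Z_t-\delta\,d\bar K_t)+e^{-\rho\tau_1}v\big(x+c\tau_1-\bar Z_{\tau_1}+\bar K_{\tau_1}-Y_1,\lambda_{\tau_1}\big)\Big].
$$
The supremum is over deterministic plans with $x+ct-\bar Z_t+\bar K_t\ge0$. An optimal strategy almost surely uses a maximising plan at each stage.

i) Replace a plan by $(\bar Z',0)$, where $\bar Z'_t=\bar Z_t\wedge(x+ct)$. Then $0\le\bar Z-\bar Z'\le\bar K$, and the surplus falls by $\bar K-(\bar Z-\bar Z')$. Since $v$ is $\delta$-Lipschitz in $x$, integration by parts shows that the objective increases by at least
$$
(\delta-1)\rho\,\mathbb E\int_0^{\tau_1}e^{-\rho t}\bar K_t\,dt .
$$
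Every maximiser thus has $\bar K=0$. At a surplus $x<0$, ruin is worth $0$ and covering the deficit is worth $v(0,y)+\delta x$. This proves i). Ties have probability zero because $Y$ has a density.

ii) By Helly's theorem, the non-decreasing right-continuous functions $\bar Z:[0,\infty)\to[0,\infty]$ form a compact metrisable space under almost everywhere convergence. As $\tau_1$ has a density, the objective at $(\bar Z',0)$ is continuous in $\bar Z$ by dominated convergence. It is also Borel in $(x,y)$, so it has a Borel maximiser [2, Theorem 18.19].

Use this maximiser at every stage, together with the rule in i). The expected gain before $\tau_j$ differs from $v(x,y)$ by at most $\mathbb E[e^{-\rho\tau_j}(x+c\tau_j+c/\rho)]$, which tends to zero as $j\to\infty$. ∎

Under an optimal strategy, for $t'\le t<T$, we therefore have $K_t-K_{t'}\le S_t-S_{t'}$ and $X_t+Z_t\le x+ct$. Considering the last injection in $(t',t]$, if there is one, gives
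$$
X_t\le\max\Big\{X_{t'}+c(t-t')-(S_t-S_{t'}),\ \sup_{t'\le r\le t}\big[c(t-r)-(S_t-S_r)\big]\Big\}. \tag{3.1}
$$

### 3.2 Return of the intensity

The generator of $\lambda$ is $\mathcal Gf(y)=a(b-y)f'(y)+y(f(y+\eta)-f(y))$. Fix $\varepsilon_0\in(0,\beta\wedge\gamma)$.

We also fix a large level $\ell$, independent of $\rho$. The proofs use finitely many inequalities that are valid for all large $y$. We take $\ell$ so large that they hold on $[\ell,\infty)$, and any such $\ell$ will do. Define
$$
\sigma=\inf\{t:\lambda_t\le\ell\},\qquad H_z=\inf\{t:\lambda_t\ge z\},\qquad \zeta=\inf\{t>H_{2\ell}:\lambda_t=\ell\}.
$$
A subscript on $\mathbb P$ or $\mathbb E$ indicates the initial intensity.

**Lemma 3.2 (Return estimates).** Statements i) to iv) hold uniformly in $y\ge\ell$.

i) $\mathbb E_y\sigma=k^{-1}\log y+O(1)$ and $\mathbb E_y\sigma^2\le C\log^2y$.

ii) For $\phi\in\{\varepsilon_0g,\varepsilon_0g/2\}$, we have $\mathbb E_y\sum_{\tau_j<\sigma}e^{\phi(\lambda_{\tau_j}-y)}\le C$.

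iii) For some $\varepsilon_1>0$, the process $\exp(\varepsilon_0g\lambda_t+\varepsilon_1(t+N_t+S_t))$ stopped at $\sigma$ is a supermartingale.

iv) If $X_0=0$, no dividend is paid and every deficit is exactly covered, then $\mathbb E_yX_\sigma\le C$.

v) For each initial intensity $y\ge b$, the variable $\zeta+N_\zeta+S_\zeta$ has a finite exponential moment.

*Proof.* i) For $y\ge\ell$,
$$
\mathcal Gy\le-\frac{ky}2,\qquad \mathcal G\frac1y\ge\frac k{2y},\qquad \mathcal G\log y=-k+O(1/y).
$$
The first inequality gives $\mathbb E_ye^{k\sigma/2}\le y/\ell$, and hence the second-moment bound. The second gives $\mathbb E_y\int_0^\sigma dt/\lambda_t\le C$. Dynkin's formula for $\log y$ then gives the mean.

ii) We have $\mathcal Ge^{\phi y}=(ab\phi+y\psi(\phi))e^{\phi y}\le\frac12\psi(\phi)ye^{\phi y}$ on $[\ell,\infty)$, with $\psi(\phi)<0$. Thus $\mathbb E_y\int_0^\sigma\lambda_te^{\phi\lambda_t}dt\le Ce^{\phi y}$, and ii) follows by compensation.

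iii) With $\phi=\varepsilon_0g$, the relative drift is
$$
\varepsilon_1+ab\phi+\lambda_t\big(e^{\eta\phi+\varepsilon_1}\mathbb Ee^{\varepsilon_1Y}-1-a\phi\big).
$$
It is negative before $\sigma$ when $\varepsilon_1$ is small.

iv) The generator of $(X,\lambda)$ applied to $e^x/y$ is at most
$$
e^x\Big[\frac{c+a}y-1+\mathbb Ee^{-(x\wedge Y)}\Big].
$$
For $y\ge\ell$, this is non-positive when $x\ge1$ and at most $C/y$ when $x\le1$. Hence $\mathbb E_ye^{X_\sigma}/\ell\le1/y+C\,\mathbb E_y\int_0^\sigma dt/\lambda_t\le C$.

v) Since $\lambda\ge b$, in each unit of time the intensity reaches $2\ell$ with conditional probability bounded below. So $H_{2\ell}$ has an exponential tail. Until then the arrival rate is at most $2\ell$, so $N_{H_{2\ell}}$ and $S_{H_{2\ell}}$ also have exponential tails. After $H_{2\ell}$, apply iii). ∎

### 3.3 Value and reserves

The present value of all future premiums and claims is
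$$
\Pi(y)=\mathbb E_y\int_0^\infty e^{-\rho t}(c-\mu\lambda_t)\,dt=\frac m\rho-\frac{\mu(y-\lambda_\infty)}{k+\rho}.
$$
Consider a strategy that injects only to cover deficits, and a stopping time $\tau\le T$. Integration by parts and the strong Markov property give
$$
\mathbb E\int_{[0,\tau]}e^{-\rho t}(dZ_t-dK_t)=x+\Pi(y)-\mathbb E\big[e^{-\rho\tau}(X_\tau+\Pi(\lambda_\tau))\big]-\rho\,\mathbb E\int_0^\tau e^{-\rho t}X_t\,dt, \tag{3.2}
$$
where the terminal term is zero on $\{\tau=\infty\}$.

**Proposition 3.3 (Value and reserve bounds).** We have $v(0,\ell)=m/\rho+O(\Lambda)$. Uniformly in $x\ge0$, every optimal strategy for $(x,\ell)$ satisfies
$$
\rho\,\mathbb E\int_0^Te^{-\rho t}X_t\,dt\le C\Lambda. \tag{3.3}
$$

*Proof.* Since $abg=\mu\lambda_\infty<c$, we can choose $g'\in(g,c/(ab))$. For small $r>0$ and $\phi=g'r$,
$$
ab\phi<cr,\qquad \psi_r:=e^{\eta\phi}\mathbb Ee^{rY}-1-a\phi=(\mu-kg')r+O(r^2)<0 .
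$$
Start from $B=\Lambda/r$, pay out all surplus above $B$, and cover every deficit. Let $f_t=\exp(r(B-X_t)+\phi\lambda_t)$.

Apart from injections, $f$ has non-positive drift when $X_t<B$. When $X_t=B$, its drift is $e^{\phi\lambda_t}(ab\phi+\lambda_t\psi_r)\le C$. An injection $\Delta K$ lowers $f$ by at least $re^{rB}\Delta K$. Therefore
$$
re^{rB}\,\mathbb E\int_0^\infty e^{-\rho t}dK_t\le f_0+C/\rho .
$$
As $e^{rB}=1/\rho$, the expected discounted injections are bounded. Then (3.2) gives $v(B,\ell)\ge\Pi(\ell)-C$, and so $v(0,\ell)\ge\Pi(\ell)-C\Lambda$.

Now take an optimal strategy for $(x,\ell)$ and put $\tau=T$ in (3.2). We have $-X_T\le Y^\dagger$ and $-\Pi(y)\le gy-m/\rho$. The contribution of the terminal term is therefore at most
$$
\mathbb E\sum_je^{-\rho\tau_j}\Big(Y_j+g\lambda_{\tau_j}-\frac m\rho\Big)^+\le\frac\rho m\,\mathbb E\sum_je^{-\rho\tau_j}(Y_j+g\lambda_{\tau_j})^2\le C .
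$$
The last step uses $\sup_t\mathbb E_\ell\lambda_t^3<\infty$, which follows from $\mathcal Gy^3\le C-ky^3$. Consequently
$$
x+v(0,\ell)\le v(x,\ell)\le x+\Pi(\ell)+C-\rho\,\mathbb E\int_0^Te^{-\rho t}X_t\,dt .
$$
Together with the lower bound on $v(0,\ell)$, this proves both assertions. ∎

### 3.4 Capital injection threshold

The threshold enters ruin probabilities through an exponential, so we need to know it up to a bounded error. Set
$$
y_\rho=\frac{\kappa(b)+\omega\Lambda}g .
$$

**Theorem 3.4 (Expansion of the threshold).**

i) We have $\kappa(b)=L+O(\Lambda)$ and, uniformly in $y\ge b$,
$$
\kappa(y)=\big(\kappa(b)-gy+\omega\log y\big)^++O(1).
$$

ii) There is a constant $M_0$ such that $\mathbb P(T<\sigma)\ge\frac12$ under every optimal strategy started at $x\in[0,1]$ and $y\ge y_\rho+M_0$.

*Proof.* Put $A=\Pi(\ell)-\kappa(\ell)$. By Proposition 3.3, $A=k\omega/\rho+O(\Lambda)$, so $0\le\rho A\le m$. For $y\ge\ell$, define
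$$
u(y)=\Pi(y)-A\,\mathbb E_ye^{-\rho\sigma}=\kappa(\ell)-\frac{\mu(y-\ell)}{k+\rho}+A\big(1-\mathbb E_ye^{-\rho\sigma}\big).
$$

*Step 1: shape of $u$.* Lemma 3.2 i) gives
$$
u(y)=\kappa(\ell)-gy+\omega\log y+O(1),\qquad \ell\le y\le2L/g. \tag{3.4}
$$
Let $\ell\le y'\le y$. The intensity has no downward jumps, and its mean passage time from $y$ to $y'$ is at most $2(y-y')/(k\ell)$. Hence
$$
0\le\mathbb E_{y'}e^{-\rho\sigma}-\mathbb E_ye^{-\rho\sigma}\le\frac{2\rho(y-y')}{k\ell}.
$$
Taking $\ell\ge8m/\mu$ and $\rho\le k/3$, we obtain
$$
\tfrac g2(y-y')\le u(y')-u(y)\le g(y-y'). \tag{3.5}
$$

*Step 2: lower bound.* From $(0,y)$, follow the strategy of Lemma 3.2 iv) until $\sigma$. Dynamic programming, (3.2) and $X_t\le ct$ give
$$
\kappa(y)\ge u(y)-\mathbb E_yX_\sigma-\rho c\,\mathbb E_y\sigma^2 .
$$
For $y\le2L/g$ this is at least $u(y)-C$. For larger $y$ we have $u(y)<0$. Thus $\kappa\ge u^+-C$ on $[\ell,\infty)$.

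*Step 3: upper bound.* Take an optimal strategy for $(x,y)$, with $x\ge0$ and $y\ge\ell$, and stop it at $T\wedge\sigma$. Bound the value of each unit of dividend by $\delta$, and use $v(X_\sigma,\ell)\le\delta(X_\sigma+\kappa(\ell))$. By (3.2) and the strong Markov property at $T$,
$$
\begin{aligned}
\frac{v(x,y)}\delta&\le x+\Pi(y)-A\,\mathbb E[e^{-\rho\sigma};\sigma<T]-\mathbb E\big[e^{-\rho T}(X_T+\Pi(\lambda_T));T<\sigma\big]\\
&=x+u(y)+\mathbb E\big[e^{-\rho T}(-X_T-u(\lambda_T));T<\sigma\big].
\end{aligned}
$$
On $\{T<\sigma\}$ we have $-X_T-u(\lambda_T)\le u(y)^-+\Theta$, where
$$
\Theta=\sup_{\tau_j<\sigma}\big(Y_j+u(y)-u(\lambda_{\tau_j})\big)^+ .
$$
By (3.5) and the inequality $w^+\le e^{\varepsilon_0w}/\varepsilon_0$,
$$
\Theta\le\frac1{\varepsilon_0}\sum_{\tau_j<\sigma}e^{\varepsilon_0Y_j}\Big(e^{\varepsilon_0g(\lambda_{\tau_j}-y)}+e^{\varepsilon_0g(\lambda_{\tau_j}-y)/2}\Big).
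$$
So $\mathbb E_y\Theta\le C$ by Lemma 3.2 ii). We conclude that
$$
0\le\frac{v(x,y)}\delta\le x+u(y)^+-u(y)^-\,\mathbb P(T>\sigma)+C. \tag{3.6}
$$

*Step 4: conclusion.* Steps 2 and 3 give $\kappa=u^++O(1)$ on $[\ell,\infty)$. Stopping an optimal strategy for $(0,b)$ at $\zeta$ gives $v(0,b)\le\delta c\,\mathbb E_b\zeta+v(0,\ell)$. By monotonicity, $\kappa=\kappa(b)+O(1)$ on $[b,\ell]$.

Part i) now follows from Proposition 3.3 and (3.4), since beyond $2L/g$ both $u(y)$ and $\kappa(b)-gy+\omega\log y$ are negative.

Finally, $\log y_\rho=\Lambda+O(1)$, so $u(y_\rho)=O(1)$. By (3.5), $u(y)^-\ge gM_0/2-C$ for $y\ge y_\rho+M_0$. Part ii) follows from (3.6) when $M_0$ is large. ∎

We record two consequences. Since $Y^\dagger\ge\kappa(\lambda_T)$,
$$
Y^\dagger+g\lambda_T\ge L-C\Lambda\quad\text{on }\{T<\infty\}. \tag{3.7}
$$
Also, for $b\le z\le y_\rho$ we have $y_\rho/z\le C(1+y_\rho-z)$. The expression inside the positive part is then bounded below, and
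$$
\kappa(z)=\kappa(b)-gz+\omega\log z+O(1)\ \ge\ g(y_\rho-z)-\omega\log(1+y_\rho-z)-C. \tag{3.8}
$$

## 4 Lifetime estimate

### 4.1 High excursions of the intensity

Put $\pi(z)=z^\nu e^{-\theta z}$. Let $\Omega_z$ be the event that $H_z<\zeta$ and
$$
S_{H_z}>gz+cH_z,\qquad S_{H_z}-S_{(H_z-1/c)^+}\ge cH_z,\qquad \max_{\tau_j\le H_z}Y_j\le z^{1/4}.
$$
This event exhausts the reserve. Indeed, by (3.1), an optimal strategy started at $x\in[0,gz]$ satisfies
$$
X_{H_z}\le1\quad\text{on }\Omega_z\cap\{H_z<T\}. \tag{4.1}
$$

**Lemma 4.1 (Avalanches).** The following hold under $\mathbb P_\ell$.

i) As $z\to\infty$, $\mathbb P_\ell(H_z<\zeta)\asymp\pi(z)$. For all $z\ge b$, the expected number of claims before $\zeta$ with $\lambda_{\tau_j}\ge z$ is at most $C\pi(z)$.

ii) Conditionally on $H_z<\zeta$, as $z\to\infty$, the variables $H_z-(\log z)/k^*$ are tight, $S_{H_z}/(gz)\to\chi$ in probability, and the probability of $\Omega_z$ tends to one.

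*Proof.* For $h_q(y)=y^{-q}e^{\theta y}$, the identity $\psi(\theta)=0$ gives
$$
\mathcal Gh_q/h_q=ab\theta-qk^*+O(1/y).
$$
Let $h=h_\nu+Dh_{\nu+1}$. Choosing first $D$ and then $\ell$ large, we have $-C/y\le\mathcal Gh/h\le0$ on $[\ell,\infty)$.

Define $\widehat{\mathbb P}$ by changing the arrival rate between $H_{2\ell}$ and $\zeta$ from $\lambda$ to
$$
\lambda\,h(\lambda+\eta)/h(\lambda)=e^{\eta\theta}\lambda+O(1),
$$
and leaving the claim sizes unchanged. Let $z>2\ell+\eta$. All rates are bounded up to $H_z\wedge\zeta$. On $\mathcal F_{H_z}\cap\{H_z<\zeta\}$, Girsanov's formula reads
$$
\frac{d\mathbb P_\ell}{d\widehat{\mathbb P}}=\frac{h(\lambda_{H_{2\ell}})}{h(\lambda_{H_z})}\exp\int_{H_{2\ell}}^{H_z}\frac{\mathcal Gh}h(\lambda_t)\,dt .
$$
Overshoots are at most $\eta$. With $I=\int_{H_{2\ell}}^\zeta dt/\lambda_t$, it follows that
$$
C^{-1}\pi(z)e^{-CI}\le\frac{d\mathbb P_\ell}{d\widehat{\mathbb P}}\le C\pi(z). \tag{4.2}
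$$

On $[\ell,\infty)$ the new generator satisfies
$$
\widehat{\mathcal G}\frac1y\le-\frac{k^*}{2y},\qquad \widehat{\mathcal G}\log y=k^*+O(1/y).
$$
The first relation gives $\widehat{\mathbb P}(\zeta<\infty)\le\frac12$ and $\widehat{\mathbb E}I<\infty$. The martingale part of $\log\lambda$ on $[H_{2\ell},\zeta]$ has predictable bracket at most $CI$. Hence $\log\lambda_t-k^*t$ has a finite limit, $\widehat{\mathbb P}$-almost surely on $\{\zeta=\infty\}$. In particular every level is reached on that event, and (4.2) gives $\mathbb P_\ell(H_z<\zeta)\asymp\pi(z)$.

The bound on the number of claims follows from Lemma 3.2 ii) applied at $H_z$. For bounded $z$ it follows from $\mathbb E_\ell N_\zeta<\infty$.

For ii), we work under $\widehat{\mathbb P}$ on $\{\zeta=\infty\}$. There $H_z-(\log z)/k^*$ converges. The identity $\eta N_t=\lambda_t-\ell+a\int_0^t(\lambda_r-b)\,dr$ and the law of large numbers give
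$$
\frac{S_t}{\lambda_t}\longrightarrow\frac\mu\eta\Big(1+\frac a{k^*}\Big)=g\chi .
$$
Thus $e^{-k^*t}S_t$ has a positive finite limit. Also $\chi>1$, and $Y_j=O(\log j)$ by the Borel–Cantelli lemma. So $\Omega_z$ occurs for all large $z$.

Since $\widehat{\mathbb P}(H_z<\zeta<\infty)\to0$, part i) and the upper bound in (4.2) transfer these conclusions to $\mathbb P_\ell(\,\cdot\mid H_z<\zeta)$. ∎

### 4.2 From one cycle to the whole life

For the rest of the paper, we fix $x\ge0$ and $y\ge b$ and choose any optimal strategy for each $\rho$.

Let $\zeta_0=\zeta$. Given $\zeta_i$, let $\zeta_{i+1}$ be the first return to $\ell$ after the next visit to $[2\ell,\infty)$. We call the intervals $(\zeta_i,\zeta_{i+1}]$ *cycles*. The claim histories in successive cycles are independent copies of the history on $(0,\zeta]$ under $\mathbb P_\ell$. Each cycle lasts at least $t_0=(\log2)/a$. By (3.7), $\mathbb P(T\le\zeta_0)\to0$.

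A cycle is *live* if $\zeta_i<T$, and *fatal* if it contains $T$. A live cycle is *regular* if $X_{\zeta_i}\le\Lambda^2$, and *irregular* otherwise. Let $\mathcal N$ be the number of live cycles and $\mathcal N'$ the number of irregular ones.

For any random variable $F\ge0$,
$$
\mathbb E[F;\zeta_0<T<\infty]=\sum_{i\ge0}\mathbb E\Big[\mathbf 1_{\{\zeta_i<T\}}\,\mathbb E\big[F\,\mathbf 1_{\{T\le\zeta_{i+1}\}}\mid\mathcal F_{\zeta_i}\big]\Big]. \tag{4.3}
$$
An upper bound valid for each live cycle is therefore multiplied by $\mathbb E\mathcal N$. A lower bound valid for each regular cycle is multiplied by $\mathbb E[\mathcal N-\mathcal N']$. All one-cycle bounds below are conditional on the past at the start of the cycle.

**Lemma 4.2 (Ruin within one cycle).**

i) For $0<r<\beta\wedge\gamma$, a live cycle is fatal with probability at most $C_re^{-r(L-C\Lambda)}$.

ii) A regular cycle is fatal with probability at least
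$$
p_\rho=C^{-1}\max\big\{\pi(y_\rho),\ \mathbb P(Y>L+2\Lambda^2)\big\}=e^{-(\beta\wedge\gamma+o(1))L}.
$$

*Proof.* i) Since $r<\beta$ and $rg<\theta$, Lemma 4.1 i) gives
$$
\mathbb E_\ell\sum_{\tau_j<\zeta}e^{r(Y_j+g\lambda_{\tau_j})}<\infty. \tag{4.4}
$$
Apply (3.7) and Markov's inequality.

ii) Take $z=y_\rho+M_0$. The event $\Omega_z$ occurs in the cycle with probability at least $\pi(y_\rho)/C$. On it, by (4.1), the firm is either ruined by time $H_z$ or has surplus at most one at that time. In the second case Theorem 3.4 ii) applies. This gives the first bound.

For the second bound, a claim arrives within one unit of time with probability at least $1-e^{-b}$. The first such claim is fatal if it exceeds $\Lambda^2+c+\kappa(b)$, which is less than $L+2\Lambda^2$. ∎

**Lemma 4.3 (Most cycles are regular).** We have
$$
e^{(\beta\wedge\gamma-o(1))L}\le\mathbb E\mathcal N\le\frac C{p_\rho},\qquad \mathbb E\mathcal N'\le\frac C\Lambda\,\mathbb E\mathcal N,\qquad \mathbb ET\asymp\mathbb E\mathcal N .
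$$

*Proof.* If $j\ge1$ and $\zeta_j<T$, then (3.1) gives $X_t\ge X_{\zeta_j}-ct_0$ on $[\zeta_j-t_0,\zeta_j]$. These intervals do not overlap. Apply (3.3) to the continuation at the start $\zeta_i$ of a live cycle. It gives
$$
\mathbb E\big[\#\{\text{irregular cycles starting in }(\zeta_i,\zeta_i+1/\rho]\}\mid\mathcal F_{\zeta_i}\big]\le\frac{C\Lambda/\rho}{t_0(\Lambda^2-ct_0)}\le\frac C{\rho\Lambda}. \tag{4.5}
$$

Group the cycles into consecutive blocks, where a block beginning at $\zeta_i$ consists of the cycles starting in $[\zeta_i,\zeta_i+1/\rho]$. By (4.5), a block whose first cycle is live contains on average at most $1+C/(\rho\Lambda)$ irregular cycles.

Let $\mathcal N_J$ and $\mathcal N'_J$ count only the first $J$ cycles. At most $1+\rho(\zeta_{\mathcal N_J}-\zeta_0)$ blocks begin with one of the first $\mathcal N_J$ cycles. Wald's identity then gives
$$
\mathbb E\mathcal N'_J\le\frac C\Lambda\Big(\frac1\rho+\mathbb E\mathcal N_J\Big).
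$$
By (4.3) and Lemma 4.2 ii), $p_\rho\,\mathbb E[\mathcal N_J-\mathcal N'_J]\le1$. Combining these bounds and letting $J\to\infty$, we find $\mathbb E\mathcal N\le2/p_\rho+1/\rho$. In particular $T<\infty$ almost surely.

Now (4.3) with $F=1$ and Lemma 4.2 i) give the lower bound on $\mathbb E\mathcal N$. This bound allows us to absorb the terms $1/\rho$ above. Finally, $t_0(\mathcal N-1)\le T\le\zeta_{\mathcal N}$, so $\mathbb ET\asymp\mathbb E\mathcal N$ by Wald's identity. ∎

### 4.3 Asymptotic lifetime

**Theorem 4.4 (Lifetime).** Under Assumption 2.1, for any optimal strategies and as $\rho\to0$,
$$
\rho\log\mathbb ET\longrightarrow\frac m\delta\min(\beta,\gamma),\qquad \frac{Y^\dagger+g\lambda_T}L\longrightarrow1\quad\text{in probability}.
$$
If the strategies are stationary, $T/\mathbb ET$ converges in law to the exponential distribution with mean one.

*Proof.* The first limit follows from Lemmas 4.2 and 4.3. For the second, (3.7) is the lower bound. For the upper bound, (4.3) and (4.4) give
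$$
\mathbb P\big(Y^\dagger+g\lambda_T>(1+\varepsilon)L\big)\le o(1)+C_re^{-r(1+\varepsilon)L}\,\mathbb E\mathcal N .
$$
This tends to zero when $r$ is close enough to $\beta\wedge\gamma$.

Suppose now that the strategy is stationary. Consider the class of optimal strategies that start at intensity $\ell$, with any non-negative surplus, and follow the given stationary rule from their first claim on. Continuations at the start of live cycles belong to this class. We drive two members of the class by the same claims and show that they merge before either is ruined, with high probability.

With probability tending to one, at least $1/(C\rho)$ cycles start before time $1/\rho$. By (4.5) and Markov's inequality, with probability at least $\frac12$ one of them is irregular for neither firm.

In the first such cycle, $\Omega_{\Lambda^2/g}$ occurs with probability at least $e^{-C\Lambda^2}$. On this event, there is a first claim at which the cycle's claims exceed its premiums by more than $\Lambda^2$. By (3.1), this claim puts every surviving firm in deficit. Hence either one firm is ruined, or both restart from zero and coincide from then on.

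Such an attempt uses at most $C/\rho$ cycles and can be repeated. With probability $1-o(1)$, one attempt succeeds within $\lceil e^{\Lambda^3}\rceil$ cycles. By Lemma 4.2 i), ruin within that many cycles has probability $o(1)$. So the laws of the index of the fatal cycle under any two members of the class are within $o(1)$ in total variation, uniformly.

Consequently $\Phi(i)=\mathbb P(\mathcal N>i)$ satisfies
$$
|\Phi(i+j)-\Phi(i)\Phi(j)|\le o(1)\,\Phi(i),\qquad \Phi(i)-\Phi(i+1)=o(1),\qquad \Phi(0)\to1,
$$
uniformly in $i,j\ge0$. Let $i_\rho$ be the first index with $\Phi(i_\rho)\le1/e$. Then $i_\rho\to\infty$ and $\Phi(i_\rho)\to1/e$. It follows that $\Phi(\lfloor ti_\rho\rfloor)\to e^{-t}$, first for rational $t>0$ and then for all $t>0$ by monotonicity. Also $\Phi(ji_\rho)\le2^{-j}$, so $\mathbb E\mathcal N\sim i_\rho$.

On $\{\mathcal N\ge1\}$ we have $\zeta_{\mathcal N-1}<T\le\zeta_{\mathcal N}$. By the law of large numbers, $T/(i_\rho\mathbb E_\ell\zeta)$ has the same exponential limit. Fatou's lemma and Wald's identity give $\mathbb ET\sim i_\rho\mathbb E_\ell\zeta$. ∎

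## 5 Cause of ruin

By Theorem 4.4, the shareholders give up when the present claim $Y^\dagger$ and the expected excess of future claims, about $g\lambda_T$, together reach $L$. We now determine how this sum is divided.

Let $\Gamma$ be the start of the fatal cycle, with $\Gamma=0$ if $T\le\zeta_0$. The cost of the capital injected during that cycle is
$$
R=\delta(K_T-K_\Gamma).
$$
We compare it with the value $v(0,b)\sim m/\rho$ of the firm at its lowest intensity.

### 5.1 Ruin by a single claim

**Theorem 5.1 (Single-claim regime).** Under Assumption 2.1, let $\beta<\gamma$. For any optimal strategies, in probability as $\rho\to0$,
$$
\frac{Y^\dagger}L\to1,\qquad \frac{\lambda_T}L\to0,\qquad \frac R{v(0,b)}\to0 .
$$

*Proof.* By Lemma 4.1 i), $\lambda^{\max}=\sup_{t\le\zeta}\lambda_t$ has exponential moments of every order below $\theta$. Since $\beta g<\theta$, Lemma 3.2 v) and Hölder's inequality give $\varepsilon>0$ such that
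$$
W=\mathbb E_\ell\big[N_\zeta\exp\big(\varepsilon S_\zeta+(\beta g+\varepsilon)\lambda^{\max}\big)\big]<\infty .
$$
Fix $\varepsilon'>0$ and $0<r<\beta$. By (3.7), the probability that a live cycle is fatal with $\lambda_T+S_{T-}-S_\Gamma\ge\varepsilon'L$ is at most
$$
e^{-r(L-C\Lambda)-\varepsilon\varepsilon'L}\ \mathbb E_\ell\sum_{\tau_j<\zeta}e^{rY_j+(rg+\varepsilon)\lambda_{\tau_j}+\varepsilon S_{\tau_j-}} .
$$
Each $Y_j$ is independent of the arrival times and of the earlier claims, so the expectation is at most $W\,\mathbb Ee^{rY}$.

Multiply by $\mathbb E\mathcal N=e^{(\beta+o(1))L}$ and take $r>\beta-\varepsilon\varepsilon'$. This shows that $(\lambda_T+S_{T-}-S_\Gamma)/L\to0$ in probability. The result follows from Theorem 4.4 and $K_T-K_\Gamma\le S_{T-}-S_\Gamma$. ∎

### 5.2 Ruin by an avalanche

**Theorem 5.2 (Avalanche regime).** Under Assumption 2.1, let $\gamma<\beta\le\infty$. For any optimal strategies, the following hold as $\rho\to0$.

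i) The mean lifetime satisfies
$$
\mathbb ET\asymp\rho^{\,\nu-\gamma\omega}\exp\Big(\frac{\gamma\,v(0,b)}\delta\Big).
$$

ii) The variables $Y^\dagger$, $\ \lambda_T-y_\rho$ and $T-\Gamma-\log(1/\rho)/k^*$ are tight.

iii) In probability, $R/v(0,b)\to\chi>1$.

*Proof.* Choose $r\in(\gamma,\beta)$ and $0<\varepsilon<\min(\beta-r,\ rg-\theta,\ \theta)$. Sort the claims of a cycle by the interval $[z,z+1)$, with $z\in\{b,b+1,\dots\}$, that contains $\lambda_{\tau_j}$. By Theorem 3.4, a claim in class $z$ can be fatal only if $Y_j\ge\kappa(z)-C$. Moreover,
$$
\mathbb E[e^{\varepsilon Y};Y\ge\kappa(z)-C]\le Ce^{-r\kappa(z)}.
$$
For a live cycle, Lemma 4.1 i) therefore gives
$$
\mathbb E\big[e^{\varepsilon(Y^\dagger+|\lambda_T-y_\rho|)};\,T\le\zeta_{i+1}\mid\mathcal F_{\zeta_i}\big]\le C\sum_z\pi(z)e^{\varepsilon|z-y_\rho|-r\kappa(z)}\le C\pi(y_\rho). \tag{5.1}
$$
To check the last inequality, put $w=|z-y_\rho|$. For $z\le y_\rho$, (3.8) bounds the summand by $C\pi(y_\rho)(1+w)^{r\omega}e^{-(rg-\theta-\varepsilon)w}$. For $z>y_\rho$, the summand is at most $\pi(y_\rho)(1+w)^\nu e^{-(\theta-\varepsilon)w}$.

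By (4.3) and (5.1), $\pi(y_\rho)\,\mathbb E\mathcal N$ is bounded below. By Lemma 4.3, it is bounded above. Since
$$
\pi(y_\rho)\asymp\rho^{\,\gamma\omega-\nu}e^{-\gamma\kappa(b)},
$$
this proves i). Summing (5.1) over live cycles shows that $Y^\dagger$ and $\lambda_T-y_\rho$ are tight. Summing it over irregular cycles shows that the fatal cycle is irregular with probability $O(1/\Lambda)$.

Now fix $M>0$ and put $z=y_\rho-M$. The expected number of live cycles that reach $z$ is at most a constant $C_M$. Hence, for any event $E$ determined by the claim history of one cycle,
$$
\mathbb P(\text{the fatal cycle reaches }z\text{ and lies in }E)\le C_M\,\mathbb P_\ell(E\mid H_z<\zeta). \tag{5.2}
$$
So the conclusions of Lemma 4.1 ii) hold for the fatal cycle, on the event that it reaches $z$.

It remains to control the period between reaching $z$ and ruin. Let $E_w$ be the event that some $t\in[H_z,\zeta)$ satisfies
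$$
\lambda_t\ge z\qquad\text{and}\qquad(t-H_z)+(S_t-S_{H_z})\ge w .
$$
By Lemma 3.2 iii) and the maximal inequality, $\mathbb P_\ell(E_w\mid H_z<\zeta)\le Ce^{-\varepsilon_1w}$.

First take $M$ large, so that $\lambda_T\ge z$ with probability close to one. Then take $w$ large in (5.2). We obtain that $T-\Gamma-\Lambda/k^*$ is tight and that $(S_T-S_\Gamma)/L\to\chi$ in probability. This completes ii). Finally,
$$
S_T-S_\Gamma-Y^\dagger-c(T-\Gamma)-X_\Gamma\ \le\ K_T-K_\Gamma\ \le\ S_T-S_\Gamma .
$$
We have $X_\Gamma\le\Lambda^2$ with probability tending to one, and $v(0,b)\sim\delta L$. This proves iii). ∎

**Remark 5.3 (Sunk costs).** Part iii) is consistent with optimality. Each injection is weighed against the current value of the firm, and earlier injections play no part in that comparison. The shareholders keep paying because the burst is expected to subside.

### 5.3 The critical case

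When $\beta=\gamma$, every division of $L$ between $Y^\dagger$ and $g\lambda_T$ has the same exponential cost. The polynomial factors in Theorem 3.4 and Lemma 4.1 then decide.

**Theorem 5.4 (Critical regime for exponential claims).** Under Assumption 2.1, let $Y$ be exponential with parameter $\beta=\gamma$, and put $\alpha=1+\nu-\beta\omega$. For any optimal strategies, the following hold as $\rho\to0$.

i) If $\alpha\le0$, then $Y^\dagger/L\to1$ and $\lambda_T/L\to0$ in probability.

ii) If $\alpha>0$, then $\mathbb ET\asymp\rho^\alpha e^{\beta v(0,b)/\delta}$. Every limit point in law of $(g\lambda_T,Y^\dagger)/L$ has the form $(U,1-U)$, where $U$ has a density on $(0,1)$ lying between two positive multiples of $t^{\alpha-1}$.

*Proof.* Put $Q=e^{-\beta\kappa(b)}\mathbb E\mathcal N$. Since $\theta=\beta g$, (3.8) gives
$$
\pi(z)e^{-\beta\kappa(z)}\asymp e^{-\beta\kappa(b)}z^{\alpha-1},\qquad b\le z\le y_\rho .
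$$
For such $z$, Lemma 4.1 i) and (4.3) yield
$$
\mathbb P\big(T>\zeta_0,\ \lambda_T\in[z,z+1)\big)\le CQz^{\alpha-1},\qquad \mathbb P(T>\zeta_0,\ \lambda_T\ge y_\rho)\le CQy_\rho^{\alpha-1}. \tag{5.3}
$$

For a lower bound, let $\sqrt L\le z\le y_\rho-\sqrt L$, and suppose that $\Omega_z$ occurs in a regular cycle. Every claim up to $H_z$ is at most $z^{1/4}$, which is less than $\kappa(z+\eta)$. So the firm is alive at $H_z$, with surplus at most one by (4.1).

With probability bounded below, the next claim arrives within time $1/(az)$. The surplus just before it is then at most two, and the intensity just after it lies in $[z-1,z+2\eta]$. This claim is fatal if it exceeds $2+\kappa(z-1)$, which has probability at least $e^{-\beta\kappa(z)}/C$. By Lemmas 4.1 and 4.3 and by (4.3),
$$
\mathbb P\big(\lambda_T\in[z-1,z+2\eta]\big)\ge Qz^{\alpha-1}/C. \tag{5.4}
$$

We sum these bounds over values of $z$ spaced one unit apart. The intervals in (5.4) then have bounded overlap.

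If $\alpha>0$, summing over the whole range gives $Qy_\rho^\alpha\asymp1$, which is the estimate for $\mathbb ET$. It also follows that $\mathbb P(\lambda_T\ge y_\rho)\to0$. For $0\le t_1<t_2\le1$, summing over $[t_1y_\rho,t_2y_\rho]$ bounds the limiting mass of $\lambda_T/y_\rho$ on $[t_1,t_2]$ between fixed positive multiples of $t_2^\alpha-t_1^\alpha$. Since $gy_\rho\sim L$, Theorem 4.4 completes ii).

If $\alpha\le0$, then $y_\rho^{-\alpha}\sum_{\sqrt L\le z\le y_\rho/2}z^{\alpha-1}\to\infty$. So (5.4) forces $Qy_\rho^\alpha\to0$. By (5.3), $\mathbb P(\lambda_T\ge\varepsilon y_\rho)\to0$ for every $\varepsilon>0$, and Theorem 4.4 gives i). ∎

Both cases occur. The exponent $\alpha$ is positive when $m$ is small, and it decreases linearly with the premium rate.

### 5.4 Critical branching ratio and sensitivity analysis

**Corollary 5.5 (Critical branching ratio).** Under Assumption 2.1 with $\beta<\infty$, let $s_c>0$ solve $e^{s_c}-1-s_c=\beta\mu$, and set
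$$
n_c=\frac{s_c}{s_c+\beta\mu}.
$$
As $\rho\to0$, the single-claim regime of Theorem 5.1 holds for $n<n_c$, and the avalanche regime of Theorem 5.2 holds for $n>n_c$. For exponential claims,
$$
e^{s_c}=2+s_c,\qquad n_c=0.5340\ldots
$$
If $\beta=\infty$, the avalanche regime holds for every $n\in(0,1)$.

*Proof.* The map $s\mapsto s/(e^s-1)$ decreases from $1$ to $0$ on $(0,\infty)$, while $e^s-1-s$ increases from $0$ to $\infty$. By (2.1), $\gamma$ decreases from $\infty$ to $0$ as $n$ increases, and it equals $\beta$ at $n_c$. Exponential claims have $\beta\mu=1$. ∎

**Impact of the claim distribution.** The critical ratio depends only on $\beta\mu$. For Gamma claims, $\beta\mu$ is the shape parameter, and shapes $1/2$, $1$ and $2$ give $n_c\approx0.632$, $0.534$ and $0.429$. For bounded claims, any positive amount of self-excitation leads to ruin by an avalanche when $\rho$ is small.

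**Impact of self-excitation.** Suppose that $n$ varies while the mean claim rate $\lambda_\infty$ is held fixed, so that $m$ does not change. Then clustering has no effect on the exponential order of the lifetime up to $n_c$. Beyond $n_c$ the exponent falls, and $\gamma\mu\sim2(1-n)^2$ as $n\to1$. For exponential claims, (2.1) gives the following rounded values.

| $n$ | Cause of ruin | $\lim\rho\log\mathbb ET$, in units of $\beta m/\delta$ | $\lim R/v(0,b)$ |
|---|---|---|---|
| 0.2 | single claim | 1 | 0 |
| 0.5 | single claim | 1 | 0 |
| 0.7 | avalanche | 0.29 | 1.57 |
| 0.9 | avalanche | 0.023 | 1.15 |

The baseline configuration of [3] has $n=0.2$. With its values of $b$, $c$ and $\beta$, the net profit condition requires $n<1/3$. The transition therefore cannot be reached from that configuration by changing $a$ or $\eta$ alone while the portfolio remains profitable.

Some questions remain open. In the single-claim regime we have found only the exponential order of the mean lifetime. In the critical regime we have bounded the density of $U$ without identifying it. For the multi-line portfolios of [3], it would be interesting to determine the critical excitation matrices and the lines through which the fatal avalanche passes.
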